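# Class-Grouped Normalization on Separable Data: A Third Class or a Second Client Can Keep the Classifier Oscillating Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-class normalization and its federated extension FedCGNM counter class imbalance by adding one normalized gradient, or momentum, per group of classes. We ask which classifier they approach on linearly separable data. Under exact normalization, there need not be one. If the global update combines three or more normalized vectors, or two with unequal weights, we construct a four-dimensional dataset on which every training margin grows linearly but the direction of the classifier oscillates forever. This happens from almost every initialization, for every momentum factor and number of local steps, and for all small step sizes with divergent sum. It already occurs in ordinary softmax regression with three classes and six samples. In contrast, one client with two groups always converges in direction for small constant steps. These results classify all configurations with at least two groups per client. Finally, a positive stabilizing constant in the denominator restores convergence, but the limit is then the ordinary maximum-margin classifier, whatever the grouping and resampling rates.

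## 1. Introduction

On separable data, a vanishing training loss says little about predictions. The parameters diverge, and the classifier is determined by their direction. Gradient descent selects the maximum-margin direction (Soudry et al., 2018), and fixed class weights do not change this limit (Byrd & Lipton, 2019; Xu et al., 2021). It is therefore natural to ask of any remedy for class imbalance which direction it selects.

Per-class normalization (PCN) gives each class gradient unit length before summing (Francazi et al., 2023). Park et al. (2026) report that PCN is unstable with many classes. Their method, FedCGNM, merges each client's classes into $H$ groups, normalizes one momentum per group, and averages over $K$ clients. They find that $H=2$ works best. Both papers prove bounds on gradient norms or losses, which leave the limiting classifier undetermined. Is there a mathematical difference between two groups and three, and does it survive averaging over clients?

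We show that there is such a difference and that it does not survive. The deciding quantity is the total number $KH$ of normalized vectors, together with their weights. We make four contributions.

1. **Oscillation from almost every initialization.** Let $KH\ge3$, or let $KH=2$ with unequal weights. There is a dataset of $KH+4$ samples in $\mathbb R^4$ that exact normalization fits with linearly growing margins and no limiting direction. An arbitrarily small difference between two client weights suffices.

2. **Three-class softmax regression.** The same failure occurs for the original PCN rule, with one client, three classes and six samples.

3. **The exceptional case.** One client with two groups converges to the direction that maximizes the product of the two group margins. Thus the first result cannot be extended to this case.

4. **The stabilizing constant.** If a constant $\delta>0$ is added to each denominator, every configuration converges to the ordinary maximum-margin direction. The limit retains no effect of grouping or resampling.

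## 2. Related Works

Our question connects gradient balancing, implicit bias, and learning dynamics in games.

**Gradient Balancing.** Moving along the bisector of two class gradients goes back to Anand et al. (1993). Francazi et al. (2023) prove that this decreases both class losses, a fact we also use. For two tasks, the bisector is the one-step Nash bargaining direction of Navon et al. (2022), which explains why a product appears in Theorem 3.5.

Sums of clipped or normalized gradients are known to be biased and can stall at non-stationary points (Khirirat et al., 2023; Shulgin et al., 2025). Clipping can destroy the gradient structure of the update (Song et al., 2021), and non-affine aggregation can destroy monotonicity (Boudou et al., 2026). Our examples show a different failure, since every sample loss in them tends to zero.

**Implicit Bias.** Normalizing the total gradient preserves the maximum-margin limit (Nacson et al., 2019; Ji & Telgarsky, 2021). So do dynamic reweighting schemes whose weights converge to positive limits (Zhai et al., 2023). Recent work treats steepest descent and momentum in other norms (Fan et al., 2025), and shows that small batches can change the limit (Baek et al., 2025; Li et al., 2026). We know of no published analysis of whether the direction converges when the gradients of several groups are normalized separately and summed.

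Our proof for $\delta>0$ adapts the residual argument of Soudry et al. (2018). Our two-group potential is an analogue of the decreasing dual objective of Ji & Telgarsky (2021).

**Cycling Dynamics.** Cycles of increasing duration prevent time averages from converging in fictitious play and replicator dynamics (Shapley, 1964; Gaunersdorfer & Hofbauer, 1995). We use this mechanism, and the main work is to produce it from convex losses that one classifier can drive to zero together. Charles & Rush (2022) construct closed orbits for FedAvg with non-convex client losses.

## 3. Methodology

There are $K$ clients with weights $p_k>0$ summing to one. Each client divides its samples by class into $H$ nonempty groups. Sample $i$ has cross-entropy loss $\ell_i$ and weight $\omega_i>0$, which accounts for resampling. The loss $f_{k,h}$ is the sum of $\omega_i\ell_i$ over group $h$ of client $k$.

**Assumption 3.1 (Linear logits).** The logits are linear in the parameter $x\in\mathbb R^d$. Thus
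$$\ell_i(x)=\log\Big(1+\sum_a e^{-\langle z_{ia},x\rangle}\Big),$$
where $a$ ranges over the wrong classes and $\langle z_{ia},x\rangle$ is the correct logit minus logit $a$.

We write $j=(i,a)$ and call $z_j$ a *margin vector*. In binary logistic regression, it is the feature vector times the label $\pm1$.

**Assumption 3.2 (Separability).** Some unit vector $\bar x$ satisfies $\langle z_j,\bar x\rangle\ge\gamma>0$ for all $j$.

Both assumptions hold throughout, and $R=\max_j\|z_j\|$.

### 3.1 Class-Grouped Normalized Momentum

Fix $\beta\in[0,1)$ and $E\ge1$. In round $t$, client $k$ starts from $x_k^{(t,0)}=x^{(t)}$ with zero momenta. For $l=1,\dots,E$, it computes
$$m_{k,h}^{(t,l)}=\beta m_{k,h}^{(t,l-1)}+(1-\beta)\nabla f_{k,h}(x_k^{(t,l-1)}),\qquad
x_k^{(t,l)}=x_k^{(t,l-1)}-\eta_t\sum_{h=1}^H\frac{m_{k,h}^{(t,l)}}{\|m_{k,h}^{(t,l)}\|+\delta}.$$
The server sets $x^{(t+1)}=\sum_kp_kx_k^{(t,E)}$. This is full-batch FedCGNM.

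We call $\delta=0$ *exact normalization*. It is well defined because a positive combination of margin vectors cannot vanish. PCN is the case $\delta=0$, $K=E=1$, with one class per group.

Index the $N=KH$ pairs $(k,h)$ by $n$, and give each the weight $\pi_n=p_k$. Write $\nu(z)=z/\|z\|$, $\bar\eta_t=E\eta_t$ and $\tau_t=\sum_{t'<t}\bar\eta_{t'}$.

### 3.2 Exact Normalization

We say that a run **oscillates** if all of the following hold.

- Every training margin grows linearly: $\liminf_t\langle z_j,x^{(t)}\rangle/\tau_t>0$ for all $j$.
- Some vector $\phi$ satisfies $\liminf_t\langle\phi,\nu(x^{(t)})\rangle<0<\limsup_t\langle\phi,\nu(x^{(t)})\rangle$.
- Every input in some nonempty open set changes its predicted class infinitely often.

**Theorem 3.3.** *Let $\delta=0$. Suppose that $N\ge3$, or that $N=2$ and $\pi_1\ne\pi_2$. There is a separable dataset with $d=4$ and $N+4$ samples of weight one that has the following property. For every $\beta$ and $E$ there is $\eta_*>0$ such that, for every schedule $0<\eta_t\le\eta_*$ with $\sum_t\eta_t=\infty$, the run oscillates from Lebesgue-almost every initialization.*

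For $H\le2$, the model is ordinary binary logistic regression. For $H\ge3$, this construction uses a separate feature vector for each class. The next theorem removes that feature in the first multi-class case.

**Theorem 3.4.** *Let $\delta=0$, $K=1$ and $H=3$. The property in Theorem 3.3 holds for ordinary three-class softmax regression on a separable dataset of six samples in $\mathbb R^4$.*

For two groups, let $\gamma_n(x)$ be the smallest value of $\langle z_j,x\rangle$ in group $n$.

**Theorem 3.5.** *Let $\delta=0$, $K=1$ and $H=2$. For every separable dataset, every $\beta$ and $E$, and every sufficiently small constant step size, all runs satisfy*
$$\nu(x^{(t)})\to x^\star:=\arg\max\{\gamma_1(x)\gamma_2(x):\ \|x\|=1,\ \gamma_1(x),\gamma_2(x)\ge0\}.$$
*The maximizer is unique.*

**Corollary 3.6.** *Let $\delta=0$, and suppose that $H\ge2$ or $E=1$. The following are equivalent.*

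1. *On every separable dataset, all runs with sufficiently small constant step size converge in direction.*
2. *Either $N=1$, or $N=2$ and $\pi_1=\pi_2$.*

In particular, among configurations with $H\ge2$, only $(K,H)=(1,2)$ has a limiting classifier on every separable dataset.

### 3.3 The Stabilizing Constant

Park et al. (2026) use $\delta=0.1$ in their experiments. Let $\hat x$ minimize $\|x\|$ subject to $\langle z_j,x\rangle\ge1$ for all $j$.

**Theorem 3.7.** *Let $\delta>0$, and let the step size be any positive constant. For all $K,H,E,\beta$ and every initialization,*
$$x^{(t)}=\hat x\log t+O(\sqrt{\log t}).$$
*This remains true if the groups change between rounds and the sample weights change between steps within $[0,\overline\omega]$, provided that each sample has weight at least $\underline\omega>0$ in some step of every round.*

The second statement covers mini-batch training with complete local epochs and any bounded schedule of oversampling rates. By continuity, any finite number of the prediction changes in Theorem 3.3 also occur for sufficiently small $\delta>0$.

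All proofs are in Appendix A.

## 4. Examples

We now give the datasets. They are analytic constructions, and no numerical evidence is used.

### 4.1 A Four-Point Cluster

Both counterexamples replace a single margin vector $u$ in group 1 by four nearby vectors. The other groups contribute a velocity that depends on one coordinate of $x$.

A **frame** consists of $\pi>0$, unit vectors $u,\phi$, vectors $e_0,g$, and a smooth curve $\psi:[-1,1]\to\mathbb R^d$. With $P=I-uu^\top$ and $v=\pi u+\psi(0)$, we require:

- **(F1)** $\langle e_0,v\rangle=0$, and $\langle e_0,\psi'(s)\rangle<0$ for all $s$.
- **(F2)** $\langle g,v\rangle=\langle g,\psi'(0)\rangle=0$, and $r:=\langle g,Pe_0\rangle\ne0$.
- **(F3)** $\phi$ is orthogonal to $u$, $e_0$, $g$ and every $\psi(s)$.

Define
$$e_1=g-4\phi-\frac{33/2+\langle g,Pg\rangle}{r}\,e_0,\qquad e_2=\frac{\phi}{4}+\frac2r\,e_0.\tag{1}$$
The **cluster** of size $\sigma>0$ consists of the four vectors $u\pm\sigma e_1\pm\sigma e_2$. The weights $e^{-\langle z,x\rangle}$ factor over the two signs, so the weighted mean of the cluster is $u-\sigma\sum_{b=1}^2\tanh(\sigma\langle e_b,x\rangle)e_b$. This leads to the field
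$$V^\sigma(x)=\pi\,\nu\Big(u-\sigma\sum_{b=1}^2\tanh(\sigma\langle e_b,x\rangle)e_b\Big)+\psi(\tanh\langle e_0,x\rangle).\tag{2}$$

Condition (F1) holds $\langle e_0,x\rangle$ near zero. Adding a multiple of $e_0$ to a sample therefore barely changes its margin. By (F2), it still changes the sample's push along $g$. Margins and pushes can thus be adjusted separately, and (1) uses this freedom to create an outward spiral.

### 4.2 Three Vectors, or Two Unequal Weights

Let $\varepsilon>0$ be small. Put $\alpha=\varepsilon(\pi_2,-\pi_1)$ if $N=2$, and $\alpha=\varepsilon(0,\pi_3,-\pi_2,0,\dots,0)$ if $N\ge3$. Under the hypothesis of Theorem 3.3,
$$\sum_n\pi_n\alpha_n=0,\qquad \alpha_1^2\ne\alpha_2^2.\tag{3}$$
For $N\ge2$, system (3) has no solution exactly when there are two equal weights. Set
$$u_n=(\sqrt{1-\alpha_n^2},\alpha_n,0,0),\quad e_0=\varepsilon(0,1,1,0),\quad g=(0,1,\alpha_2^2-1,0),\quad\phi=(0,0,0,1),$$
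$$u=u_1,\qquad\pi=\pi_1,\qquad\psi(s)=\pi_2\,\nu(u_2-se_0)+\sum_{n\ge3}\pi_nu_n.$$

Group 1 is the cluster, group 2 is $\{u_2+e_0,\,u_2-e_0\}$, and group $n\ge3$ is $\{u_n\}$.

For $H\le2$, a vector $z$ in group $(k,h)$ becomes a sample with label $(-1)^h$ and features $(-1)^hz$. For $H\ge3$, an input consists of one feature vector per class, and each logit is the inner product of $x$ with that class's vector. The sample then has class $h$, feature vector $z$ for that class, and zero vectors for the others.

### 4.3 Three-Class Softmax Regression

Let $x\in\mathbb R^3\otimes\mathbb R^4$ have rows $w_1,w_2,w_3$. After rescaling the features, logit $a$ of input $\xi$ is $\langle w_a,\xi\rangle/\sqrt2$. A sample of class $a$ has margin vectors $d_{ab}\otimes\xi$ for $b\ne a$, where $d_{ab}=(\mathbf 1_a-\mathbf 1_b)/\sqrt2$ and $\mathbf 1_a$ is a standard basis vector.

Put $D=d_{12}$, $\bar d=(d_{31}+d_{32})/2$ and $\kappa=\sqrt{1-2\varepsilon^2}$. Define
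$$\xi_1=(\kappa,\varepsilon,\varepsilon,0),\qquad\xi_2=(\kappa,\varepsilon,-\varepsilon,0),\qquad\xi_3=(-1,0,0,0),$$
$$u=D\otimes\xi_1,\quad e_0=\tfrac12D\otimes\xi_3,\quad g=D\otimes(0,1,0,0),\quad\phi=D\otimes(0,0,0,1),$$
$$\pi=1,\qquad\psi(s)=-D\otimes\xi_2+\nu(\bar d-sD/2)\otimes\xi_3.$$

Each cluster vector has the form $D\otimes\xi$ with $\xi=\xi_1+O(\sigma)$. These four inputs form class 1. Classes 2 and 3 consist of $\xi_2$ and $\xi_3$, respectively.

### 4.4 Orthogonal Data

Suppose the margin vectors are orthonormal, with $n_1$ majority and $n_2$ minority samples. Maximizing $\gamma_1\gamma_2$ subject to $n_1\gamma_1^2+n_2\gamma_2^2\le1$ gives $\gamma_2/\gamma_1=\sqrt{n_1/n_2}$. Exact two-group normalization therefore gives the minority a larger limiting margin. With any $\delta>0$, the limiting ratio is one.

## 5. Conclusion

Exact normalization of two equally weighted groups selects a definite classifier. A third group or a second client can remove the limit altogether, while a stabilizing constant replaces it by the maximum-margin classifier. A federation can retain the two-group limit by aggregating the gradients of two global groups before normalizing them, which reproduces the case $K=E=1$.

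Our examples are specially constructed, and their angular oscillations are small. We do not claim that they explain the accuracy of deep networks. The results for $\delta=0$ concern full-batch gradients, and they leave open the case of two equally weighted clients with $H=1$ and $E\ge2$.

## A. Proof

The positive constants $c,C$ may change from line to line. For $j=(i,a)$, put $\omega_j=\omega_i$ and $q_j(x)=\exp(-\langle z_j,x\rangle-\ell_i(x))$. Then
$$-\nabla f_n(x)=\sum_{j\text{ in group }n}\omega_jq_j(x)z_j.\tag{4}$$
The function $\log q_j$ is $2R$-Lipschitz and has bounded derivatives of every positive order.

### A.1 Supplementary Lemmas

**Lemma A.1.** *Let $\delta=0$ and $V=\sum_n\pi_n\nu(-\nabla f_n)$. A round with step size $\eta\le1$ is a smooth map $x\mapsto x+E\eta V_\eta(x)$. The derivative $DV$ is bounded, and*
$$\sup_x\big(\|V_\eta(x)-V(x)\|+\|DV_\eta(x)-DV(x)\|\big)\le C\eta.$$

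*Proof.* By (4), a normalized negative momentum is $\nu$ applied to a convex combination of margin vectors. The coefficients are a softmax of the numbers $\log q_j(x_k^{(t,l)})$ at the preceding local iterates, shifted by constants. If $\beta=0$, only the latest iterate appears.

The softmax has bounded derivatives. The map $\nu$ is smooth near the compact convex hull of the margin vectors, which omits zero. Each local direction is therefore a bounded smooth function of the preceding local iterates, with bounded first and second derivatives.

When those iterates all equal $x$, the direction is $\sum_h\nu(-\nabla f_{k,h}(x))$. By induction, each local iterate differs from $x$ by $O(\eta)$ in $C^1$, as a function of $x$. The chain rule gives the claim. ∎

For the next three lemmas, write $s_b=\tanh y_b$ for $b=0,1,2$, let $s=(s_1,s_2)$, and put
$$A=\begin{pmatrix}1/2&-1\\1&-1/16\end{pmatrix}.$$

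**Lemma A.2.** *The function $U=\log\cosh y_1+\log\cosh y_2-s_1s_2/4$ satisfies*
$$\|\nabla U\|\le2\|s\|,\qquad\langle\nabla U,As\rangle\ge\|s\|^2/8.$$

*Proof.* We have $\nabla U=\big(s_1-(1-s_1^2)s_2/4,\ s_2-(1-s_2^2)s_1/4\big)$, which gives the first bound. Expanding,
$$\langle\nabla U,As\rangle=\frac{s_1^2}{4}+\frac{3s_2^2}{16}-\frac{s_1s_2}{4}\Big(\frac{1-s_1^2}{2}-\frac{1-s_2^2}{16}\Big).$$
The last term has absolute value at most $\|s\|^2/16$. ∎

Given a frame, put $\tilde e_1=g-4\phi$ and $\tilde e_2=\phi/4$, and define
$$y=(y_0,y_1,y_2)=Yx=\big(\langle e_0,x\rangle,\ \sigma\langle\tilde e_1,x\rangle,\ \sigma\langle\tilde e_2,x\rangle\big).$$
By (1), $\sigma\langle e_b,x\rangle=y_b+\sigma c_by_0$ for $b=1,2$, where $c_b$ depends only on the frame. Substituting in (2) gives $V^\sigma=\bar V\circ Y$ for a smooth bounded map $\bar V$ on $\mathbb R^3$, provided $\sigma$ is small. Let $G=Y\bar V$.

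**Lemma A.3.** *With constants depending only on the frame,*
$$G_0=\Psi(s_0)+O\big(\sigma(\|s\|+|s_0|)\big),\qquad s_0\Psi(s_0)\le-cs_0^2,\tag{5}$$
$$(G_1,G_2)=\pi\sigma^2\Big[As+O\big(\sigma\|s\|+|s_0|+s_0^2/\sigma\big)\Big],\tag{6}$$
*where $\Psi(s_0)=\langle e_0,\psi(s_0)-\psi(0)\rangle$. For small $\sigma$, the function $W=U/(\pi\sigma^2)-\sigma^{-3/2}\log\cosh y_0$ satisfies*
$$\langle\nabla W,G\rangle\ge(\|s\|^2+s_0^2)/16\quad\text{on }\mathbb R^3.\tag{7}$$

*Proof.* Let $s_b'=\tanh(y_b+\sigma c_by_0)$. Then $\|s'-s\|\le C\min(1,|y_0|)\le C|s_0|$. Since $D\nu(u)=P$,
$$\bar V=v+\psi(s_0)-\psi(0)-\pi\sigma\sum_{b=1}^2s_b'Pe_b+O(\sigma^2\|s'\|^2).$$
Pairing with $e_0$ and using (F1) gives (5).

By (F2) and (F3), each $\tilde e_a$ is orthogonal to $v$ and $\psi'(0)$. Its inner product with $v+\psi(s_0)-\psi(0)$ is therefore $O(s_0^2)$. Moreover, (1) gives
$$\big(\langle\tilde e_a,Pe_b\rangle\big)_{a,b}=\begin{pmatrix}16-33/2&-1+2\\-1&1/16\end{pmatrix}=-A.$$
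This proves (6). Lemma A.2 now yields
$$\langle\nabla W,G\rangle\ge\frac{\|s\|^2}{8}+c\sigma^{-3/2}s_0^2-C\sigma\|s\|^2-C\sigma^{-1}s_0^2-C\sigma^{-1/2}|s_0|\|s\|.$$
The last product is at most $\|s\|^2/32+C\sigma^{-1}s_0^2$. Hence (7) holds for small $\sigma$. ∎

**Lemma A.4.** *Fix a frame and a sufficiently small $\sigma$, and let $\delta=0$. Consider a separable dataset and finitely many linear functionals, and let $\Omega_B$ be the set where all the functionals are at least $B$. Suppose that:*

*(a) $V-V^\sigma$ and its derivative tend to zero uniformly on $\Omega_B$ as $B\to\infty$;*

*(b) every run with sufficiently small steps and $\tau_t\to\infty$ eventually stays in each $\Omega_B$.*

*Then there is $\eta_*>0$ such that, for every schedule $0<\eta_t\le\eta_*$ with $\tau_t\to\infty$ and almost every initialization,*
$$\liminf_t\frac{\langle\phi,x^{(t)}\rangle}{\tau_t}<0<\limsup_t\frac{\langle\phi,x^{(t)}\rangle}{\tau_t}.\tag{8}$$

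*Proof.* In parts (1) and (2), constants may depend on $\sigma$ but not on $\eta_*$.

**(1) Each run escapes or stays near zero.** Let $y^t=Yx^{(t)}$. By Lemma A.1, (a) and (b), for all large $t$,
$$y^{t+1}=y^t+\bar\eta_t\big(G(y^t)+O(\eta_*)\big).\tag{9}$$
The functions $G$, $\nabla W$ and $\nabla^2W$ are bounded. Taylor's theorem and (7) give a radius $\rho=C\sqrt{\eta_*}$ such that
$$W(y^{t+1})-W(y^t)\ge c\bar\eta_t\min(1,\|y^t\|^2)\quad\text{whenever }\|y^t\|\ge\rho.\tag{10}$$

If $\|y^t\|<\rho$ only finitely often, then $W(y^t)$ grows linearly in $\tau_t$. Since $\pi\sigma^2W\le|y_1|+|y_2|+1$, there is $c_*>0$ with
$$|y_1^t|+|y_2^t|\ge c_*\tau_t\quad\text{for all large }t.\tag{11}$$

Otherwise, the run returns to the ball of radius $\rho$ infinitely often. Fix $\rho'\in(0,1)$. Each late excursion from that ball starts and ends within $\rho+C\eta_*$ of zero, so it changes $W$ by at most $C(\rho+\eta_*)$.

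If the excursion reaches radius $\rho'$, its steps outside radius $\rho'/2$ have $\sum\bar\eta_t\ge c\rho'$. By (10), it then increases $W$ by at least $c\rho'^3$. This is impossible when $\eta_*$ is small enough in terms of $\rho'$. Thus every run either satisfies (11) or eventually stays in $\{\|Yx\|\le\rho'\}$.

**(2) The second alternative has measure zero.** We have $G(0)=0$ and $\nabla W(0)=0$. With $S=\nabla^2W(0)$, inequality (7) implies
$$\langle Sy,DG(0)y\rangle\ge\|y\|^2/16.$$
The form $\langle Sy,y\rangle$ is positive on the $y_1$-axis away from zero. It therefore grows exponentially along some solution of $\dot y=DG(0)y$. Hence $DG(0)=YD\bar V(0)$ has an eigenvalue with positive real part. So does $J=D\bar V(0)Y$, which has the same nonzero eigenvalues.

Choose $\lambda>0$ below that real part and different from the real part of every eigenvalue of $J$. Solve Lyapunov's equation on the stable and unstable subspaces of $J-\lambda I$. This gives a quadratic form $Q$, positive at some vector $e$, with
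$$\langle\nabla Q(\Delta),(J-\lambda I)\Delta\rangle\ge\|\Delta\|^2.$$
For $J'$ sufficiently close to $J$ and $\bar\eta$ sufficiently small, expansion gives
$$Q\big((I+\bar\eta J')\Delta\big)\ge(1+2\lambda\bar\eta)Q(\Delta)\quad\text{for all }\Delta.\tag{12}$$

Choose $B$ large, then $\rho'$ and $\eta_*$ small, so that $DV_\eta$ is this close to $J$ on the convex set $\mathcal K=\Omega_B\cap\{\|Yx\|\le\rho'\}$ for all $\eta\le\eta_*$. Let $Z_t$ be the closed set of points whose run, started in round $t$, stays in $\mathcal K$ forever.

Suppose two points of $Z_t$ differ by a nonzero multiple of $e$. Apply (12) in every round, with $J'$ the average of $DV_\eta$ on the segment between the two runs. Their distance grows exponentially in $\tau$. This is impossible because both move at speed at most $H$. By Fubini's theorem, $Z_t$ is null.

For small $\eta_*$, every round is a local diffeomorphism by Lemma A.1, so preimages of null sets are null. Taking the union over $t$ shows that (11) holds for almost every initialization.

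**(3) Escaping runs rotate.** Take $\eta_*$ small enough that the error in (9) is at most $\sigma^3$ and each step of $y$ has length at most $\sigma$. By (5), $y_0$ moves toward zero at a rate bounded below whenever $|s_0|\ge C\sigma$. Hence eventually $|y_0^t|\le C\sigma$, with $C$ depending only on the frame.

By (6), the increment of $(y_1,y_2)$ is then $\bar\eta_t\pi\sigma^2(As+O(\sigma))$. Since $\tanh2>0.96$, for small $\sigma$ we obtain the following rules, each with a change of at least $0.4\,\bar\eta_t\pi\sigma^2$.

| Condition | Change in the next round |
|---|---|
| $y_1\ge2$ | $y_2$ increases |
| $y_2\ge2$ | $y_1$ decreases |
| $y_1\le-2$ | $y_2$ decreases |
| $y_2\le-2$ | $y_1$ increases |

By (11), at least one condition holds at every late time. Suppose $y_1\ge2$. This cannot persist forever, since $y_2$ would eventually stay above 2 and drive $y_1$ to $-\infty$.

At the next crossing $y_1^t\ge2>y_1^{t+1}$, we have $y_1^t<3$, so $|y_2^t|\ge c_*\tau_t-3>2$. Since $y_1$ decreases in this round, the fourth rule forces $y_2^t\ge c_*\tau_t-3$.

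The rules are invariant under a quarter turn. Repeating the argument shows that each of $y_2,-y_1,-y_2,y_1$ is at least $c_*\tau_t-3$ infinitely often. As $y_2=\sigma\langle\phi,x\rangle/4$, this proves (8). ∎

### A.2 Proof of Theorem 3.3

We first check that Section 4.2 defines a frame. By (3), $v=\sum_n\pi_nu_n$ lies on the first axis, so it is orthogonal to $e_0$ and $g$. With $z=u_2-se_0$,
$$\langle e_0,\psi'(s)\rangle=-\pi_2\frac{\|e_0\|^2-\langle e_0,\nu(z)\rangle^2}{\|z\|}<0,$$
because $z$ is not parallel to $e_0$. This gives (F1). Also,
$$\langle g,(I-u_nu_n^\top)e_0\rangle=\varepsilon(\alpha_2^2-\alpha_n^2).$$
The case $n=2$ gives $\langle g,\psi'(0)\rangle=0$, and the case $n=1$ gives $r\ne0$. Thus (F2) holds, and (F3) is immediate.

Choose $\varepsilon$, and then $\sigma$, small. All margin vectors are close to $(1,0,0,0)$, so the data are separable. We may assume that their norms are at most 2 and their pairwise inner products are at least $1/2$. Every normalized negative momentum then has inner product at least $1/4$ with every margin vector. All margins therefore grow linearly in $\tau_t$, from every initialization.

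Let $\Omega_B$ be the set where all margins are at least $B$. We have just proved hypothesis (b) of Lemma A.4. On $\Omega_B$, each $\ell_i$ and its gradient are $O(e^{-B})$. Removing the factors $e^{-\ell_i}$ from (4) turns $V$ into exactly $V^\sigma$. The softmax representation in Lemma A.1 now gives (a).

Thus (8) holds almost everywhere. Since $\|x^{(t)}\|\le\|x^{(0)}\|+H\tau_t$, the second oscillation property follows. For the third, take inputs near $\phi$ in the binary model, and inputs near $(\phi,-\phi,0,\dots,0)$ when $H\ge3$. ∎

### A.3 Proof of Theorem 3.4

In Section 4.3, $\bar d\perp D$ and
$$v=D\otimes(\xi_1-\xi_2)+\nu(\bar d)\otimes\xi_3.$$
This vector is orthogonal to $e_0$ and $g$. The inequality in (F1) follows as in Section A.2. We have $g\perp\psi'(s)$ and $r=\varepsilon\kappa/2\ne0$, and (F3) is immediate. So we have a frame.

Put $\xi_0=-\xi_3$. For small $\sigma$, the rows $w_1=\xi_0+(0,0,1,0)$, $w_2=\xi_0-(0,0,1,0)$ and $w_3=-\xi_0$ separate the data.

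Let $\Omega_B$ be the set where $x$ has inner product at least $B$ with $d_{13}\otimes\xi_2$, and with both $D\otimes\xi$ and $d_{23}\otimes\xi$ for each class-1 input $\xi$. On this set, wrong class 3 has relative weight at most $e^{-B}$ in the gradients of classes 1 and 2. The class-1 losses and their gradients are $O(e^{-B})$.

The factor $e^{-\ell_i}$ cancels under normalization for each singleton class. In particular, class 3 contributes exactly $\nu(\bar d-s_0D/2)\otimes\xi_3$, where $s_0=\tanh y_0$ and $y_0=\langle e_0,x\rangle$. This proves hypothesis (a) of Lemma A.4. To prove (b), choose $\varepsilon,\sigma,\eta_*$ small in that order.

**(1) Class 3 separates from the others.** Let $\theta=(\langle w_a,\xi_0\rangle)_{a=1}^3$. All inputs of classes 1 and 2 are $\xi_0+O(\varepsilon)$. Therefore
$$\theta^{t+1}-\theta^t=\bar\eta_t\big(n_1+n_2-n_3+O(\varepsilon)\big),$$
where $n_a$ is the normalized average of the vectors $d_{ab}$ under the gradient weights of class $a$.

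Put $d_+=d_{13}+d_{23}$. Then $\langle d_+,n_1\rangle\ge0$, $\langle d_+,n_2\rangle\ge0$ and $\langle d_+,n_3\rangle\le-3/2$. For large $t$, it follows that $\langle d_+,\theta^t\rangle\ge\tau_t$. Since $\langle D,\theta\rangle=-2y_0$,
$$\langle d_{13},\theta^t\rangle\ge\tau_t/2-y_0^t,\qquad\langle d_{23},\theta^t\rangle\ge\tau_t/2+y_0^t.\tag{13}$$
Also $\|x^{(t)}\|\le4\tau_t$ for large $t$. Replacing $\xi_0$ by an input $\xi_0+O(\varepsilon)$ changes these logit differences by $O(\varepsilon\tau_t)$.

**(2) The coordinate $y_0$ is bounded.** Suppose $y_0^t\le-1$ at a late time. By (13), $\langle d_{13}\otimes\xi_2,x^{(t)}\rangle\ge\tau_t/4$, so $n_2=-D+o(1)$. Moreover, $\langle D,n_1\rangle\le1$ and $\langle D,n_3\rangle\ge(\tanh1)/2>1/3$. Hence $y_0$ increases by at least $\bar\eta_t/8$.

The same argument, with classes 1 and 2 exchanged, shows that $y_0$ decreases by this amount when $y_0\ge1$. Thus eventually $|y_0^t|\le2$. By (13), logits 1 and 2 both exceed logit 3 by at least $\tau_t/4$ on all inputs of classes 1 and 2. Both margins of $\xi_3$ also grow linearly.

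**(3) Classes 1 and 2 separate.** Their normalized negative gradients are now $D\otimes(\xi_1+O(\sigma))+o(1)$ and $-D\otimes\xi_2+o(1)$. Class 3 affects only the first feature coordinate.

The vector $(w_1-w_2)/\sqrt2$ has bounded first coordinate $-2y_0$. Its other coordinates have increments
$$\bar\eta_t\big((0,2\varepsilon,0)+O(\sigma+\eta_*)+o(1)\big).$$
The remaining margins therefore grow at rate $2\varepsilon^2+O(\sigma+\eta_*)>0$. This proves (b) and the linear growth of every margin.

Lemma A.4 gives (8), and hence the second oscillation property. On the input $\xi_0+\varepsilon(0,0,0,1)$, class 3 eventually loses by a linear margin. The difference of the first two logits is $\varepsilon\langle\phi,x^{(t)}\rangle+O(1)$. By (8), predictions change infinitely often throughout a neighborhood of this input. ∎

### A.4 Proof of Theorem 3.5 and Corollary 3.6

Write $\bar\eta=E\eta$. Constants inside terms $O(e^{-ct})$ may depend on the run. All other constants depend only on the data, $\beta$ and $E$.

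**(1) Both losses decay geometrically.** Since $V$ is the sum of two unit vectors,
$$\langle\nu(-\nabla f_n),V\rangle=\|V\|^2/2\ge2\gamma^2/R^2.$$
Along a round, each $q_j$ changes by a factor $1+O(\eta)$. Furthermore,
$$\|\nabla f_n\|\ge\gamma\sum_j\omega_jq_j=\gamma\sum_i\omega_i(1-e^{-\ell_i})\ge c\min(1,f_n),$$
where the sums run over group $n$. So $\nabla f_n$ changes by $O(\eta)\|\nabla f_n\|$ along the round. By Lemma A.1, for small $\eta$, each round decreases $f_n$ by at least $c\eta\min(1,f_n)$. Hence every $\ell_i(x^{(t)})$ is $O(e^{-ct})$.

**(2) The momentum error.** Define
$$\Gamma_n(x)=-\log\sum_{j\text{ in group }n}\omega_je^{-\langle z_j,x\rangle},\qquad\zeta_n=\nabla\Gamma_n,\qquad\Sigma_n=-\nabla^2\Gamma_n.$$
The vector $\zeta_n$ and the matrix $\Sigma_n$ are the mean and covariance of the margin vectors under the exponential weights. Put $v=\nu(\zeta_1)+\nu(\zeta_2)$ and $\|\Delta\|_x^2=\Delta^\top(\Sigma_1+\Sigma_2)(x)\Delta$.

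For $\|\Delta\|\le1$, the normalized weights at $x$ and $x+\Delta$ differ by a factor of at most $e^{2R}$. Since a variance is a minimum mean squared deviation,
$$e^{-2R}\Sigma_n(x)\preceq\Sigma_n(x+\Delta)\preceq e^{2R}\Sigma_n(x).\tag{14}$$
Together with $\|\Sigma_n\|\le R^2$, this gives $\|\zeta_n(x+\Delta)-\zeta_n(x)\|\le C\|\Delta\|_x$.

Let $x=x^{(t)}$, and let $M$ be the largest distance from $v(x)$ to a local update direction in this round. Each negative momentum is a positive multiple of a convex combination of the vectors $\zeta_n+O(e^{-ct})$, evaluated at the local iterates. Hence
$$M\le C\eta(\|v\|_x+M)+O(e^{-ct}).$$
For small $\eta$, it follows that
$$x^{(t+1)}-x^{(t)}=\bar\eta(v+\epsilon_t),\qquad\|\epsilon_t\|\le C\eta\|v\|_x+O(e^{-ct}).\tag{15}$$

**(3) A potential.** Let
$$\Phi=\|\zeta_1\|\|\zeta_2\|+\langle\zeta_1,\zeta_2\rangle=\tfrac12\|\zeta_1\|\|\zeta_2\|\|v\|^2\ge0.$$
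Its gradients in $\zeta_1$ and $\zeta_2$ are $\|\zeta_2\|v$ and $\|\zeta_1\|v$. Its Hessian is bounded on the product of the two convex hulls.

In one round, $\zeta_n$ changes by $-\bar\eta\bar\Sigma_n(v+\epsilon_t)$, where $\bar\Sigma_n$ is the average of $\Sigma_n$ along the step. Equations (14) and (15) give
$$\begin{aligned}\Phi_{t+1}-\Phi_t&\le-c\eta\|v\|_x^2+C\eta\|v\|_x\|\epsilon_t\|+C\eta^2\big(\|v\|_x^2+\|\epsilon_t\|^2\big)\\&\le-\tfrac c2\eta\|v\|_x^2+O(e^{-ct}).\end{aligned}$$
Summing shows that $\|v\|_x\to0$ along the run, and so $\epsilon_t\to0$.

**(4) The limit.** Let $\Pi$ be the maximum in the theorem, and let $x^\star$ attain it. At every iterate, the inequality of arithmetic and geometric means gives
$$\Pi\le\langle\zeta_1,x^\star\rangle\langle\zeta_2,x^\star\rangle\le\|\zeta_1\|\|\zeta_2\|\frac{\langle v,x^\star\rangle^2}{4}\le\frac\Phi2.$$
Put $a_n=\langle\zeta_n,v\rangle=\|\zeta_n\|\|v\|^2/2$. Then $a_1a_2=\Phi\|v\|^2/2\ge\Pi\|v\|^2$.

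By (14), (15) and part (3), the increment of $\Gamma_n$ is $\bar\eta a_n+o(1)$. Since $\Gamma_n-\gamma_n$ is bounded,
$$\gamma_n(x^{(T)})=\bar\eta\sum_{t<T}a_n^t+o(T),\qquad\|x^{(T)}\|\le\bar\eta\sum_{t<T}\|v^t\|+o(T).$$
All summands are bounded above and away from zero. By Cauchy–Schwarz,
$$\Big(\sum_{t<T}a_1^t\Big)\Big(\sum_{t<T}a_2^t\Big)\ge\Pi\Big(\sum_{t<T}\|v^t\|\Big)^2.$$
Every limit point of $\nu(x^{(T)})$ is therefore a maximizer.

The function $\sqrt{\gamma_1\gamma_2}$ is concave and positively homogeneous on the feasible cone. If two distinct unit vectors maximized it, their normalized midpoint would have a larger value. The maximizer is thus unique, which proves Theorem 3.5.

**Proof of the corollary.** If condition 2 fails, apply Theorem 3.3. If it holds and $H\ge2$, then $(K,H)=(1,2)$ and Theorem 3.5 applies.

In the remaining cases $H=E=1$. Two equally weighted clients perform the two-group iteration with step size $\eta/2$. So does a single client, after its group is duplicated. The proof above never uses that the two groups contain different classes, so it applies to both. ∎

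### A.5 Proof of Theorem 3.7

Local iterates stay within $\eta EH$ of $x^{(t)}$, and all denominators lie between $\delta$ and a constant. Expanding the momenta with (4) gives
$$x^{(t+1)}-x^{(t)}=\sum_jb_j^tz_j,\qquad c\,q_j(x^{(t)})\le b_j^t\le C\,q_j(x^{(t)}).\tag{16}$$
For the lower bound, keep only a step in which the sample has weight at least $\underline\omega$. We use no other property of the algorithm.

The optimality conditions give $\hat x=\sum_j\lambda_jz_j$, where $\lambda_j\ge0$ and $\langle z_j,\hat x\rangle=1$ whenever $\lambda_j>0$. Put
$$\Lambda=\sum_j\lambda_j,\qquad r_t=x^{(t)}-\hat x\log t,\qquad\mu_j=\langle z_j,x^{(t)}\rangle,\qquad a_j=\langle z_j,r_t\rangle.$$
Then $a_j\le\mu_j-\log t$, with equality when $\lambda_j>0$. Also,
$$\langle r_t,r_{t+1}-r_t\rangle=\sum_j\big(b_j^t-\lambda_j\log(1+1/t)\big)a_j.\tag{17}$$

A term with $a_j\ge0$ is at most $Ce^{-\mu_j}a_j\le Ce^{-a_j}a_j/t\le C/t$.

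For the other terms, let $j_*$ minimize $\mu_j$, and put $S=\max(0,\log t-\mu_{j_*})$. Every $j$ with $\lambda_j>0$ has $a_j\ge-S$. If $S=0$, the terms with $a_j<0$ are therefore nonpositive.

If $S>0$, then $a_{j_*}\le-S$. Minimality of $\mu_{j_*}$ and (16) give $b_{j_*}^t\ge c\min(1,e^S/t)$. The terms with $a_j<0$ thus sum to at most
$$S\big(\Lambda/t-c\min(1,e^S/t)\big).$$
For $t\ge\Lambda/c$, this is nonpositive unless $e^S<\Lambda/c$, so it is at most $C/t$. Hence (17) is at most $C/t$ for large $t$.

Finally, the $b_j^t$ are bounded and $\sum_jb_j^t\le\langle\hat x,x^{(t+1)}-x^{(t)}\rangle$. Therefore
$$\|r_{t+1}-r_t\|^2\le C\langle\hat x,x^{(t+1)}-x^{(t)}\rangle+C/t^2.$$
Summing the increments of $\|r_t\|^2$ yields $\|r_T\|^2\le C(1+\log T+\|r_T\|)$. Thus $\|r_T\|=O(\sqrt{\log T})$. ∎
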